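\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\QQ{\mathbb{Q}}
\def\KK{\mathbb{K}}
\def\OO{\mathcal{O}}
\numberwithin{equation}{section}
\newcommand{\Det}{\mathop{\rm Det}}
\newcommand{\im}{\mathop{\rm im}}
\newcommand{\tO}{\tilde{O}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Computing the degree of the Dieudonn\'e determinant via elimination on tree-shaped blow-ups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=A_0+A_1x_1+\cdots+A_mx_m$, where the $A_i$ are $n\times n$ matrices over $\KK[t]$ of degree at most $\ell$ and the variables $x_i$ do not commute. Hirai expressed the degree of the Dieudonn\'e determinant of $A$ through an optimization problem on a Euclidean building, and solved this problem in $O(\ell n\gamma+\ell^2mn^{\omega+2})$ operations. Here $\gamma$ is the cost of finding a certificate for the non-commutative rank, and $\omega$ is the exponent of matrix multiplication.

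We give a randomized algorithm that finds the degree and an optimal solution in $\tO(\ell(m+n)n^{\omega+o(1)})$ operations over any field, without a subroutine for the non-commutative rank. For $m\le n$ this is, up to a factor $n^{o(1)}$, the cost of multiplying two $n\times n$ matrices of degree $n\ell$, which is the format of the output. The algorithm reads the optimum from one linear system, a blow-up of $A$ that decomposes along a tree with separators of dimension $n^{1+o(1)}$. Its analysis rests on a gap amplification theorem for symbolic subspaces that has no error term. We also obtain a version that uses $(m+n)n^{\omega+o(1)}$ operations in $\KK(t)$, whatever the degrees are.
\end{abstract}

\section{Introduction}
By a {\em linear matrix} we mean an expression
\begin{equation}\label{eqn:A}
A=A_0+A_1x_1+\cdots+A_mx_m
\end{equation}
in variables $x_1,\ldots,x_m$ whose coefficients $A_i$ are $n\times n$ matrices. Edmonds~\cite{Edmonds} raised the problem of finding its rank when the coefficients are over a field $\KK$. If the variables do not commute, the rank is taken over the free skew field and is called the {\em nc-rank}. Fortin and Reutenauer~\cite{FR} proved that it equals $n-\max_Y(\dim Y-\dim\sum_iA_iY)$, where $Y$ runs over the subspaces of $\KK^n$. The nc-rank is computable in polynomial time~\cite{GGOW,HH,IQS17,IQS18}. Finding an optimal $Y$ is known as the {\em maximum vanishing subspace problem (MVSP)}.

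Hirai~\cite{Hirai} introduced the weighted version. The $A_i$ are now matrices over $\KK[t]$ of degree at most $\ell$, and one asks for the degree $\deg\Det A$ of the Dieudonn\'e determinant. Special cases include weighted bipartite matching, weighted linear matroid intersection, and the degree of the determinant of a mixed polynomial matrix. He showed that $-\deg\Det A$ is the optimal value of the {\em maximum vanishing submodule problem}
\begin{eqnarray*}
{\rm MVMP:}\quad {\rm Max.} && \deg\det P+\deg\det Q\\
{\rm s.t.} && \mbox{all entries of $PA_iQ$ have degree $\le0$}\quad(i=0,\ldots,m),\\
&& P,Q\in{\rm GL}_n(\KK(t)).
\end{eqnarray*}
He solved MVMP by steepest descent on a Euclidean building in
\begin{equation}\label{eqn:old}
O(\ell n\gamma+\ell^2mn^{\omega+2})
\end{equation}
operations over $\KK$ \cite[Theorem 4.4]{Hirai}, where $\gamma$ is the cost of MVSP and two $n\times n$ matrices are multiplied in $O(n^\omega)$ operations. The descent solves one MVSP per step, and it may take $n\ell$ steps.

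Several papers have continued this work. Oki~\cite{Oki} reduced the computation of the value $\deg\Det A$ to the nc-rank of matrices of order $O(\ell n^2)$, and so obtained polynomial bit complexity over $\QQ$. For the monomial case, where each $A_i$ is a constant matrix times a power of $t$, Hirai and Ikeda~\cite{HI} and Hirai, Iwamasa, Oki, and Soma~\cite{HIOS} gave strongly polynomial algorithms. Hodges and Yin~\cite{HY} recently computed orders of entries of the inverse under monomial weights by explicit matrix substitutions.

Another route is the {\em blow-up}, in which matrices are substituted for the variables. By the bound of Derksen and Makam~\cite{DM}, random matrices of order $n-1$ recover $\deg\Det A$; see \cite[Proposition 2.6]{HIOS}. Combined with a fast determinant algorithm~\cite{LNZ}, this gives the value in $\tO(\ell n^{2\omega})$ operations once the blow-up has been formed, but it does not produce $P$ and $Q$. Iwamasa~\cite{Iwamasa} showed that order $r$ suffices when $A_1,\ldots,A_m$ have rank at most $r$. For general coefficients, (\ref{eqn:old}) and $\tO(\ell n^{2\omega})$ are the best published bounds we know for MVMP and for the value, respectively.

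This paper improves both bounds. The results are as follows.
\begin{itemize}
\item Over any field, a Monte Carlo algorithm computes $\deg\Det A$ and an optimal solution of MVMP in
\begin{equation}\label{eqn:new}
\tO\bigl(\ell\,(m+n)\,n^{\omega+o(1)}\bigr)
\end{equation}
operations (Theorem~\ref{thm:main}). Even if MVSP could be solved for free, this would be smaller than (\ref{eqn:old}) by a factor of about $\ell n\min(m,n)$. For $m\le n$, it amounts to about one product of constant $n\times n$ matrices for each of the $n\ell$ steps of the descent.

\item For arbitrary coefficients over $\KK(t)$, the same task takes $(m+n)n^{\omega+o(1)}$ operations in $\KK(t)$, a number that does not depend on the degrees. Over $\QQ[t]$, an optimal solution is found in randomized polynomial bit complexity (Theorem~\ref{thm:free}).

\item Both results come from a formula for an optimal solution (Proposition~\ref{prop:formula}). We attach to $A$ one matrix $H$ over $\KK(t)$, of size $n^{2+o(1)}$, and show that a coordinate projection of $\{z\mid\deg Hz\le0\}$ is an optimal point of the building.

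\item The matrix $H$ decomposes along a tree with separators of dimension $n^{1+o(1)}$, so this projection can be computed with matrices hardly larger than $A$. To see that such a sparse system is enough, we amplify the gap of order $1/n$ that separates different nc-ranks. One round multiplies the gap by an arbitrary factor and the dimension by only $O(\log n)$, and adds no error (Proposition~\ref{prop:amp}). The last point is essential, since the errors of the usual approximate estimates are far larger than the initial gap.
\end{itemize}
The algorithms are randomized, whereas the descent in~\cite{Hirai} is deterministic. The factor $n^{o(1)}$ is $2^{O(\sqrt{\log n}\log\log n)}$, and we make no claim of practical efficiency.

Some of our tools are borrowed. Lemma~\ref{lem:support} is the low-support rank concentration of Agrawal, Saha, and Saxena~\cite{ASS} and Forbes, Saptharishi, and Shpilka~\cite{FSS}. Our use of it is modeled on the Grauert--M\"ulich theorem for vector bundles; see~\cite{OSS}. Comparing the degree of a determinant with its number of zeros is the method of Guruswami and Kopparty~\cite{GK} for subspace designs, which also underlies the recent parallel algorithms in~\cite{CGGRT,KS}. Rectangular blow-ups appear in~\cite{DM}, and optimal subspaces for MVSP are extracted from dense blow-ups in~\cite{FSG,IQS17}. Block elimination by kernel bases is taken from~\cite{LNZ,ZLS}.

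Section~\ref{sec:pre} collects facts on MVMP and on polynomial matrices. Section~\ref{sec:symbolic} proves the amplification theorem and constructs $H$. Section~\ref{sec:computing} states and proves the main theorems. The appendix contains a proof of Lemma~\ref{lem:support}.

\section{Linear matrices over $\KK(t)$}\label{sec:pre}
Put $\pi:=t^{-1}$. A rational function is {\em proper} if its degree in $t$ is at most $0$, and a vector or matrix is proper if all its entries are. The proper functions form a discrete valuation ring $\OO$, the localization of $\KK[\pi]$ at $(\pi)$. Its residue field is $\KK$. The notation $\tO$ hides factors polylogarithmic in the parameters.

For a linear matrix $A$ whose coefficients are maps $V\to W$, and a subspace $Y\subseteq V$, write $AY:=\sum_iA_iY$. We call $Y$ {\em shrunk} if $\dim AY<\dim Y$. The transposed maps $W^*\to V^*$ define $A^\top$, and $\bot$ denotes the annihilator in the dual space.

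\subsection{MVMP}
A {\em full module} is a set $M=Q\OO^n$ with $Q\in{\rm GL}_n(\KK(t))$, and its degree is $\deg M:=\deg\det Q$. In terms of $M=Q\OO^n$ and $\varLambda=P^{-1}\OO^n$, MVMP asks to maximize $\deg M-\deg\varLambda$ subject to $A_iM\subseteq\varLambda$ for all $i$. A feasible pair $(M,\varLambda)$ induces $\KK$-linear maps
\[
\bar A_i:M/\pi M\to\varLambda/\pi\varLambda,
\]
which form a linear matrix $\bar A$ over $\KK$. The preimage in $M$ of a subspace $Y\subseteq M/\pi M$ is a full module of degree $\deg M-n+\dim Y$. We call $A$ {\em singular} if $\deg\Det A=-\infty$.

\begin{Thm}[{\cite[Theorem 4.2, Proposition 4.7, Lemma 2.11]{Hirai}}]\label{thm:hirai}
Let $A$ be an $n\times n$ linear matrix over $\KK(t)$.
\begin{itemize}
\item[{\rm(1)}] The optimal value of MVMP is $-\deg\Det A$.
\item[{\rm(2)}] A feasible pair is optimal if and only if $\bar A$ has no shrunk subspace.
\item[{\rm(3)}] If $A$ is nonsingular and its coefficients are over $\KK[t]$, then $\deg\Det A\ge0$.
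\end{itemize}
\end{Thm}

\begin{Lem}\label{lem:singular}
If $A$ is singular, then it has a shrunk subspace in $\KK(t)^n$.
\end{Lem}
\begin{proof}
The number $\deg\Det A$ is the maximum over $d$ of $1/d$ times the degree of the determinant of the generic $d\times d$ blow-up \cite[Proposition 2.6]{HIOS}. So all square blow-ups are singular. Hence the nc-rank over the ground field $\KK(t)$ is less than $n$~\cite{IQS17}, and the formula of~\cite{FR} gives a shrunk subspace.
\end{proof}

The next lemma singles out the optimal pair that our algorithm will find.

\begin{Lem}\label{lem:minimal}
Let $A$ be nonsingular with proper coefficients, and let $\delta:=-\deg\Det A$. There is an optimal pair $(M,\varLambda)$ with the following properties.
\begin{itemize}
\item[{\rm(1)}] $\OO^n\subseteq\varLambda$, and both $M$ and $\varLambda$ are contained in $\pi^{-\delta}\OO^n$.
\item[{\rm(2)}] If $W_0$ is the image of $\OO^n$ in $\varLambda/\pi\varLambda$, then $\dim\bar A^\top X>\dim X$ for every nonzero subspace $X\subseteq W_0^\bot$.
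\end{itemize}
\end{Lem}
\begin{proof}
We first run the descent of~\cite{Hirai} from the feasible pair $(\OO^n,\OO^n)$, whose value is $0$. If the current pair $(M,\varLambda)$ is not optimal, take a shrunk subspace $Y$ of $\bar A$, and let $M',\varLambda'$ be the preimages of $Y$ and $\bar AY$. The pair $(\pi^{-1}M',\pi^{-1}\varLambda')$ is feasible, has a larger value, and lies between $(M,\varLambda)$ and $(\pi^{-1}M,\pi^{-1}\varLambda)$. After at most $\delta$ steps we reach an optimal pair satisfying (1).

Among all such pairs choose one with $\deg\varLambda$ minimum. Suppose that $X$ violates (2). Put $Y:=(\bar A^\top X)^\bot$ and $Z:=X^\bot$. Then $\bar AY\subseteq Z$, $W_0\subseteq Z$, $\dim Y\ge\dim Z$, and $\dim Z<n$. The preimages of $Y$ and $Z$ form an optimal pair that satisfies (1) and has a smaller second module. This is a contradiction.
\end{proof}

\subsection{Elimination}
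\begin{Lem}\label{lem:elim}
Let $(G\ G')$ be a matrix over $\KK(t)$, and let the rows of $J$ be an $\OO$-basis of the module of proper row vectors $f$ with $fG'=0$. For a vector $u$ over $\KK(t)$, the vector $Gu+G'y$ is proper for some $y$ if and only if $JGu$ is proper. The same holds with ``zero'' in place of ``proper''.
\end{Lem}
\begin{proof}
The module in question has a torsion-free quotient, so it is a direct summand. Thus some rows $J'$ complete $J$ to a matrix invertible over $\OO$. The matrix $J'G'$ has full row rank, so $y$ can be chosen with $J'(Gu+G'y)=0$. On the other hand, $J(Gu+G'y)=JGu$ for all $y$.
\end{proof}

We say that $JG$ is obtained by {\em eliminating} $y$. If $G'$ is over $\KK[\pi]$, any $\KK[\pi]$-basis of its left kernel can serve as $J$, by localization. The {\em weight} of a matrix over $\KK[\pi]$ is the sum of the degrees in $\pi$ of its nonzero rows. We use two deterministic algorithms, which work over any field.

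\begin{Thm}\label{thm:poly}
\begin{itemize}
\item[{\rm(1)}] {\rm(\cite{ZLS}; see also \cite{LNZ})} Let $G,G'$ be matrices over $\KK[\pi]$, each with $r$ rows and at most $r$ columns, and let $(G\ G')$ have weight at most $\sigma$. In $\tO(r^{\omega-1}(\sigma+r))$ operations one can compute a basis $J$ of the left kernel of $G'$ and the product $JG$, such that $JG$ has weight at most $\sigma$.
\item[{\rm(2)}] {\rm(\cite{GJV,JNV})} Let $G$ be a matrix over $\KK[\pi]$ with at most $r$ rows and columns, and let $\varDelta\ge1$. A reduced $\KK[\pi]$-basis of $\{v\mid Gv\equiv0\bmod\pi^\varDelta\}$ can be computed in $\tO(r^\omega\varDelta)$ operations.
\end{itemize}
\end{Thm}
In (1), $J$ is a minimal kernel basis for the shift given by the row degrees of $(G\ G')$. In (2), the basis has degree at most $\varDelta$ in $\pi$, and its determinant is a nonzero constant times $\pi^s$, where $s$ is the sum of the degrees of the basis vectors.

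\section{Symbolic subspaces and the tree blow-up}\label{sec:symbolic}
In this section $\KK$ is an arbitrary field, and all indeterminates commute. The variable $t$ plays no role.

\subsection{Thin subspaces}
Let $U$ be a finite-dimensional vector space over $\KK$. A {\em symbolic subspace} of $U$ is a subspace $S$ of $U\otimes\KK(\xi)$, where $\xi$ is a finite set of indeterminates. Subspaces of $U$ itself are called {\em constant}. Symbolic subspaces are {\em independent} if their sets of indeterminates are disjoint. We extend scalars without mention when taking sums and intersections. We say that $S$ is {\em $\theta$-thin} if
\[
\dim(S\cap X)\le\theta\dim X\quad\mbox{for every constant subspace }X.
\]
The function $X\mapsto\dim(S\cap X)-\theta\dim X$ is supermodular, so it has a unique largest maximizer. This gives the following principle.
\begin{description}
\item[{\rm(INV)}] If a set of automorphisms of $U$ preserves the function $X\mapsto\dim(S\cap X)$, then it suffices to check $\theta$-thinness on the subspaces invariant under this set.
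\end{description}

\begin{Lem}\label{lem:graph}
Let $A_0,\ldots,A_m:V\to W$ satisfy $\dim AY\ge\kappa\dim Y$ for all $Y\subseteq V$, where $\kappa>0$. Then the graph $S$ of $\sum_i\xi_iA_i$ is a $1/(1+\kappa)$-thin symbolic subspace of $V\oplus W$.
\end{Lem}
\begin{proof}
The automorphism $(v,w)\mapsto(v,w+A_iv)$ has the same effect on $S$ as the substitution $\xi_i\mapsto\xi_i+1$, so it preserves $X\mapsto\dim(S\cap X)$. Let $X$ be invariant under these automorphisms, and let $Y$ be its projection to $V$. Then $AY\subseteq X\cap W$, and hence $\dim X=\dim Y+\dim(X\cap W)\ge(1+\kappa)\dim Y$. Since $S$ is a graph, $\dim(S\cap X)\le\dim Y$. Apply (INV).
\end{proof}

\subsection{Generic codes}
A {\em code} of length $k$ is a subspace $E\subseteq\varOmega^k$, where $\varOmega$ is an extension field of $\KK$. It defines a subspace $U\otimes E$ of $U^k$. Call $E$ {\em generic} over a subfield $\varOmega_0\supseteq\KK$ if, for every $U$ and every subspace ${\cal S}\subseteq U^k$ defined over $\varOmega_0$, it minimizes $\dim({\cal S}\cap(U\otimes E))$ among all codes of the same dimension over extensions of $\varOmega_0$. Below, $\varOmega_0$ is always the field of the symbolic subspaces under discussion.

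The column space of a $k\times d$ matrix of new indeterminates, $d\le k$, is generic, since specialization cannot increase a rank. This remains true if the last $b\le d$ rows are replaced by $(I_b\ 0)$, because column operations bring the former matrix into a specialization of the latter. If $\dim E=d$, then
\begin{equation}\label{eqn:euler}
\dim({\cal S}\cap(U\otimes E))-\dim({\cal S}^\bot\cap(U^*\otimes E^\bot))=\dim{\cal S}-(k-d)\dim U.
\end{equation}
In particular, the dual $E^\bot$ of a generic code is generic.

Let $S_1,\ldots,S_k$ be independent symbolic subspaces of $U$, some of which may be constant. Let $\lambda$ be a positive integer with $\dim U\le2^\lambda$. For a generic code $E$ of dimension $d$ and a constant subspace $X$, put
\[
\eta_d(U):=\dim\bigl((S_1\oplus\cdots\oplus S_k)\cap(U\otimes E)\bigr),\qquad
\rho(X):=\sum_{j=1}^k\bigl(\dim X-\dim(S_j\cap X)\bigr).
\]
Thus $\eta_d(U)$ is the dimension of the solution space of a linear system. Restricted to $X$, this system has $d\dim X$ unknowns and $\rho(X)$ equations. We show that such counts predict the existence of a solution up to an error $\lambda$ in $d$.

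For a polynomial vector $u(\xi)$, the Hasse derivatives $\partial_\alpha u$ are defined by $u(\xi+\zeta)=\sum_\alpha\partial_\alpha u(\xi)\zeta^\alpha$. The following known lemma is proved in the appendix.

\begin{Lem}[\cite{ASS,FSS}]\label{lem:support}
Let ${\cal P}\subseteq U\otimes\KK[\xi]$, and let $X\ne0$ be the $\KK$-span of the coefficient vectors of its members. Then $X\otimes\KK(\xi)$ is spanned by those $\partial_\alpha u$, $u\in{\cal P}$, for which $\alpha$ has at most $\log_2\dim X$ nonzero entries.
\end{Lem}

\begin{Lem}\label{lem:vanish}
If $\rho(X)\ge(d+\lambda)\dim X$ for every constant subspace $X$, then $\eta_d(U)=0$.
\end{Lem}
\begin{proof}
Suppose that $\eta_d(U)>0$. Take new indeterminates $z_1,\ldots,z_k$, and consider the code consisting of the values at $z_1,\ldots,z_k$ of polynomials of degree less than $d$. Since a generic code gives the smallest intersection, there is a nonzero polynomial vector $u(z)$ of degree less than $d$ with
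\begin{equation}\label{eqn:interp}
u(z_j)\in S_j\quad(j=1,\ldots,k).
\end{equation}
Let the {\em $j$-th group} of parameters consist of $z_j$ and the indeterminates of $S_j$. The $j$-th condition is a system of linear equations on the coefficients of $u$ that involves only the $j$-th group. Let ${\cal P}$ be the set of solutions of degree less than $d$ that are polynomial in all parameters. Let $X$ be the $\KK$-span of the coefficient vectors of the values $u(0)$, $u\in{\cal P}$.

We claim that every $u\in{\cal P}$ has all its coefficient vectors in $X$. Write $u=u(z;z_1,\ldots,z_k)$. For a new indeterminate $\tau$, the vector $u(z+\tau;z_1+\tau,\ldots,z_k+\tau)$ also satisfies (\ref{eqn:interp}), so its coefficients with respect to $\tau$ belong to ${\cal P}$. Thus $u(\tau;z_1+\tau,\ldots,z_k+\tau)$ has its coefficient vectors in $X$. Substituting $z_j-\tau$ for $z_j$ proves the claim. In particular $r:=\dim X>0$.

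By Lemma~\ref{lem:support} there are $r$ derivatives $\partial_\alpha u$ with respect to the parameters, each involving at most $\lambda$ groups, whose values at $z=0$ are linearly independent. Such a derivative satisfies the $j$-th condition if it does not involve the $j$-th group. Multiply it by $z-z_j$ for each group $j$ that it involves. We obtain $r$ solutions of (\ref{eqn:interp}), of degree less than $d+\lambda$ and with coefficients in $X$, whose values at $0$ are still independent.

Their determinant in a basis of $X$ is a nonzero polynomial in $z$ of degree less than $(d+\lambda)r$. At $z=z_j$ all its columns lie in $S_j\cap X$, so it vanishes there to order at least $r-\dim(S_j\cap X)$. Therefore $\rho(X)<(d+\lambda)r$, a contradiction.
\end{proof}

The next lemma confines the error to one layer of a filtration of Harder--Narasimhan type. Put $\chi(X):=d\dim X-\rho(X)$.

\begin{Lem}\label{lem:layer}
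Let $2\lambda\le d\le k$. There are constant subspaces $X^-\subseteq X^+$ such that, with $g:=\dim X^+-\dim X^-$,
\[
\eta_d(U)\le\chi(X^-)+2\lambda g\le\chi(X^+)+3\lambda g.
\]
\end{Lem}
\begin{proof}
Let $X^+$ maximize $\chi(X)+\lambda\dim X$, and let $X^-$ maximize $\chi(X)-\lambda\dim X$ over $X\subseteq X^+$. The second inequality follows from the choice of $X^+$.

Each constant subquotient $X''/X'$ carries the images of the $S_j\cap X''$, which are again independent. Its function $\rho$ is $X/X'\mapsto\rho(X)-\rho(X')$. A solution maps to a solution in any quotient, and so
\[
\eta_d(U)\le\eta_d(U/X^+)+\eta_d(X^+/X^-)+\eta_d(X^-).
\]
We bound the three terms by Lemma~\ref{lem:vanish}.

For $X\supseteq X^+$ we have $\rho(X)-\rho(X^+)\ge(d+\lambda)\dim(X/X^+)$. Hence $\eta_d(U/X^+)=0$.

For $X^-\subseteq X\subseteq X^+$ we have $\rho(X)-\rho(X^-)\ge(d-\lambda)\dim(X/X^-)$. Hence $\eta_{d-2\lambda}(X^+/X^-)=0$. Enlarging a code by one dimension enlarges the intersection by at most $g$ dimensions, so $\eta_d(X^+/X^-)\le2\lambda g$.

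Finally, consider the annihilators of the $S_j\cap X^-$ in $(X^-)^*$. Let $X\subseteq X^-$ have codimension $c$. The function $\rho$ of this dual family takes at $X^\bot$ the value
\[
kc-\bigl(\rho(X^-)-\rho(X)\bigr)\ge kc-(d-\lambda)c=(k-d+\lambda)\dim X^\bot.
\]
Hence $\eta_{k-d}((X^-)^*)=0$, and (\ref{eqn:euler}) gives $\eta_d(X^-)=\chi(X^-)$.
\end{proof}

\subsection{Amplification}
\begin{Prop}\label{prop:amp}
Let $\dim U\le2^\lambda$, $b:=16\lambda$, and $N:=ab$ for a positive integer $a$. Let $S_1,\ldots,S_N$ be independent $(\frac12-\varepsilon)$-thin symbolic subspaces of $U$, where $0\le a\varepsilon\le\frac14$. Let $E$ be a generic code of length $N+b$ and dimension $(N+b)/2$, defined over a rational function field in new indeterminates. Then the projection
\[
(S_1\oplus\cdots\oplus S_N\oplus U^b)\cap(U\otimes E)\longrightarrow U^b
\]
is injective, and its image $S'$ is a $(\frac12-a\varepsilon)$-thin symbolic subspace of $U^b$.
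\end{Prop}
\begin{proof}
Put $d:=(N+b)/2$ and $\theta:=(\frac12-a\varepsilon)b$. Then $\theta\ge4\lambda$ and $b-\theta\ge8\lambda$. Let $T\subseteq U$ be a constant subspace of dimension $r$. We first prove
\begin{equation}\label{eqn:product}
\dim\bigl((S_1\oplus\cdots\oplus S_N\oplus T^b)\cap(U\otimes E)\bigr)\le\theta r.
\end{equation}
The left side is $\eta_d(U)$ for the family consisting of $S_1,\ldots,S_N$ and $b$ copies of $T$. For this family, thinness gives
\[
\rho(X)\ge N(\tfrac12+\varepsilon)\dim X+b\max(0,\dim X-r).
\]
Since $d-N(\frac12+\varepsilon)=\theta$, it follows that
\[
\chi(X)\le
\begin{cases}
\theta r-4\lambda(r-\dim X)&\mbox{if }\dim X\le r,\\
\theta r-8\lambda(\dim X-r)&\mbox{if }\dim X\ge r.
\end{cases}
\]
Take $X^-,X^+,g$ from Lemma~\ref{lem:layer}. If $\dim X^-\le r-g/2$, then $\eta_d(U)\le\chi(X^-)+2\lambda g\le\theta r$. Otherwise $\dim X^+\ge r+g/2$, and $\eta_d(U)\le\chi(X^+)+3\lambda g\le\theta r$. This proves (\ref{eqn:product}).

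The case $T=0$ gives injectivity. Consequently, for every constant subspace $X\subseteq U^b$,
\[
\dim(S'\cap X)=\dim\bigl((S_1\oplus\cdots\oplus S_N\oplus X)\cap(U\otimes E)\bigr).
\]
The right side is a minimum over all codes of dimension $d$. It is therefore unchanged when ${\rm GL}_b(\KK)$ acts on $X\subseteq U\otimes\KK^b$. This group generates the full matrix algebra, so its invariant subspaces are exactly the spaces $T^b$. Now (INV) and (\ref{eqn:product}) show that $S'$ is $(\theta/b)$-thin.
\end{proof}

\subsection{The tree blow-up}\label{subsec:tree}
Let $A$ be a linear matrix with coefficients $V\to W$, where $\dim V=\dim W=n$. Set
\[
h:=\bigl\lceil\sqrt{\log_22n}\,\bigr\rceil,\quad a:=2^h,\quad\lambda:=8h^2,\quad b:=16\lambda,\quad N:=ab.
\]
Put $U:=V\oplus W$ and $U_e:=U^{b^e}$ for $0\le e\le h$. We have $a^h\ge2n$. Since $\log_2b=7+2\log_2h\le7h$, we also have $\dim U_h\le2^\lambda$.

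A {\em system} is a linear map $G(u,y)=G^{\rm out}u+G^{\rm in}y$ with an {\em outer} unknown $u$ and an {\em inner} unknown $y$. Suppose that $G_1,\ldots,G_k$ are systems with disjoint indeterminates and with outer unknowns $u_1,\ldots,u_k\in U_e$. Their {\em $(k,d,c)$-join} is defined as follows. Take a $k\times d$ matrix $\varPhi$ of new indeterminates and new unknowns $s_1,\ldots,s_d\in U_e$. Stack the $k$ systems and substitute
\[
u_j=\varPhi_{j1}s_1+\cdots+\varPhi_{jd}s_d\quad(j=1,\ldots,k).
\]
The new outer unknown is $(s_1,\ldots,s_c)$. The vectors $s_{c+1},\ldots,s_d$ and the inner unknowns of the $G_j$ make up the new inner unknown.
\begin{itemize}
\item A system of level $0$, or {\em leaf}, is $(v,w)\mapsto Bv-w$, where $B=\sum_{i=0}^m\xi_iA_i$ with new indeterminates $\xi_i$. Its outer unknown is $(v,w)\in U$, and it has no inner unknown.
\item A system of level $e+1$ is the $(N,(N+b)/2,b)$-join of $N$ systems of level $e$. Its outer unknown lies in $U_{e+1}$.
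\item The {\em tree blow-up} $H=H(A)$ is the $(b,6\lambda,1)$-join of $b$ systems of level $h$. We call this last join the {\em root}.
\end{itemize}
By induction, a system of level $e$ has $N^e$ leaves, and its inner unknown consists of $(N^e-b^e)/2$ vectors in $U$. Hence $H$ is a map $U^q\to W^p$, where
\begin{equation}\label{eqn:pq}
p=bN^h,\qquad q=\frac p2-2\lambda b^h=p\Bigl(\frac12-\frac1{8a^h}\Bigr).
\end{equation}
Its $j$-th component applies $(B_j\ {-I})$ to a scalar linear combination of the $q$ unknown vectors, and the scalars do not depend on $A$. The entries of $H$ have degree at most $h+2$ in the indeterminates. From $a^h\le2n\cdot2^{2h}$ and $b^h=2^{O(h\log h)}$ we get
\begin{equation}\label{eqn:size}
p=n^{1+o(1)},\qquad\nu:=nNb^h=n^{1+o(1)}.
\end{equation}

\begin{Thm}\label{thm:tree}
\begin{itemize}
\item[{\rm(1)}] If $A$ has no shrunk subspace, then $H$ is injective.
\item[{\rm(2)}] Let $W_0\subseteq W$ be a subspace with $\dim A^\top X>\dim X$ for all nonzero $X\subseteq W_0^\bot$. Then $\im H^{\rm in}+W_0^p=W^p$.
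\item[{\rm(3)}] If $A$ has a shrunk subspace, then no specialization of $H$ is injective.
\end{itemize}
\end{Thm}
\begin{proof}
For a join of level $e+1$, the vectors $(u_1,\ldots,u_N,s_1,\ldots,s_b)$ range over $U_e\otimes E$, where $E$ is the column space of $\varPhi$ with the rows $(I_b\ 0)$ appended. Both $E$ and $E^\bot$ are generic codes of dimension $(N+b)/2$.

(1). For a system $G$ put $S(G):=\{u\mid G(u,y)=0\mbox{ for some }y\}$. We show by induction on the level that $G^{\rm in}$ is injective and $S(G)$ is $\frac12$-thin. For a leaf this is Lemma~\ref{lem:graph} with $\kappa=1$.

For a join, $S(G)$ is the subspace $S'$ that Proposition~\ref{prop:amp} produces from the $S(G_j)$ and $E$, with $\varepsilon=0$. So it is $\frac12$-thin. If $G(0,y)=0$, the injectivity in that proposition gives $u_j=0$ for all $j$. As $\varPhi$ and the $G_j^{\rm in}$ are injective, $y=0$. This completes the induction.

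At the root, the $b$ subspaces $S(G_j)$ satisfy $\rho(X)\ge8\lambda\dim X$. Lemma~\ref{lem:vanish} with $d=6\lambda$ shows that $u_1=\cdots=u_b=0$ on the kernel of $H$. As before, all unknowns then vanish.

(2). Compose every leaf with the map $W\to W/W_0$. We must show that the resulting $H^{\rm in}$ is surjective. For a system $G$ of level $e$ put
\[
S^*(G):=\{fG^{\rm out}\mid fG^{\rm in}=0\}\subseteq U_e^*,\qquad\varepsilon_e:=a^{e-h}/4.
\]
We show by induction that $G$ is surjective and $S^*(G)$ is $(\frac12-\varepsilon_e)$-thin.

A leaf is surjective because of the term $-w$. Its space $S^*$ is the graph of $-B^\top:W_0^\bot\to V^*$. By Lemma~\ref{lem:graph} with $\kappa=1+1/n$, this graph is $(\frac12-\frac1{4n+2})$-thin in $V^*\oplus W_0^\bot$, and hence in $U^*$. This suffices, since $\varepsilon_0\le\frac1{8n}\le\frac1{4n+2}$.

For a join, let $f=(f_1,\ldots,f_N)$ satisfy $fG^{\rm in}=0$. Then $f_jG_j^{\rm in}=0$, and so $\sigma_j:=f_jG_j^{\rm out}\in S^*(G_j)$. With $\sigma:=fG^{\rm out}$, the equality $\sum_j\sigma_j(u_j)=\sigma(s_1,\ldots,s_b)$ holds for all values of the new unknowns. That is,
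\[
(\sigma_1,\ldots,\sigma_N,-\sigma)\in U_e^*\otimes E^\bot.
\]
Hence $S^*(G)$ lies in the subspace that Proposition~\ref{prop:amp} produces from the $S^*(G_j)$ and $E^\bot$, and it is $(\frac12-\varepsilon_{e+1})$-thin. If also $\sigma=0$, then every $\sigma_j$ vanishes by the same proposition. So $f_jG_j=0$, and $f_j=0$. Thus $G$ is surjective, which completes the induction.

At the root, let $fH^{\rm in}=0$ and define $\sigma_j\in S^*(G_j)$ as above. Then $(\sigma_1,\ldots,\sigma_b)\in U_h^*\otimes E_1^\bot$, where $E_1$ is spanned by the last $6\lambda-1$ columns of $\varPhi$. The code $E_1^\bot$ is generic of dimension $10\lambda+1$. The $S^*(G_j)$ are $\frac14$-thin, so $\rho(X)\ge12\lambda\dim X$. By Lemma~\ref{lem:vanish} all $\sigma_j$ vanish, and therefore $f=0$.

(3). Let $Y$ be shrunk and $Z:=AY$. Every specialization of $H$ maps $(Y\oplus Z)^q$ into $Z^p$. By (\ref{eqn:pq}), the difference of the two dimensions is
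\[
p\Bigl(\frac{\dim Y-\dim Z}2-\frac{\dim Y+\dim Z}{8a^h}\Bigr)\ge p\Bigl(\frac12-\frac18\Bigr)>0.\qedhere
\]
\end{proof}

\section{Computing the degree of determinants}\label{sec:computing}
We now state the main results. As in~\cite{Hirai}, a field operation has unit cost. So does drawing a random element from a fixed finite subset of the field.

\begin{Thm}\label{thm:main}
Let $\KK$ be any field, and let $A=A_0+A_1x_1+\cdots+A_mx_m$ be an $n\times n$ linear matrix over $\KK[t]$ of degree at most $\ell$, where $\ell\ge1$. There is a randomized algorithm that uses
\[
\tO\bigl(\ell\,(m+n)\,n^{\omega+o(1)}\bigr)
\]
operations in $\KK$ and behaves as follows. If $A$ is singular, it outputs $-\infty$. Otherwise, with probability at least $3/4$, it outputs $\deg\Det A$ and an optimal solution $(P,Q)$ of MVMP.
\end{Thm}

\begin{Thm}\label{thm:free}
For an arbitrary $n\times n$ linear matrix over $\KK(t)$, the same guarantee is achieved with $(m+n)n^{\omega+o(1)}$ arithmetic operations and comparisons of degrees in $\KK(t)$. For a linear matrix over $\QQ[t]$, it is achieved with a number of bit operations polynomial in $n$, $m$, $\ell$, and the bit-length of the coefficients.
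\end{Thm}

Both proofs rely on the formula in the next subsection.

\subsection{Optimality}\label{subsec:opt}
Let $A$ have proper coefficients, and form $H=H(A)$ with $V=W=\KK(t)^n$. Substitute for its indeterminates independent uniform elements of a set $\varSigma\subseteq\KK$ of size $16np(h+2)$. Fields that are too small for this are treated in Section~\ref{subsec:algo}. Let $(v^\circ,w^\circ)\in V\oplus W$ denote the first of the $b^h$ vectors that make up the outer unknown of $H$.

\begin{Prop}\label{prop:formula}
Let $A$ be nonsingular, and let $(M,\varLambda)$ be the optimal pair of Lemma~\ref{lem:minimal}. With probability at least $7/8$, the matrix $H$ is injective and
\begin{equation}\label{eqn:formula}
M\oplus\varLambda=\{(v^\circ,w^\circ)\mid z\in U^q,\ Hz\mbox{ is proper}\},
\end{equation}
where $(v^\circ,w^\circ)$ is the corresponding component of $z$.
\end{Prop}
\begin{proof}
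Put ${\cal L}:=M\oplus\varLambda$. By feasibility, $H$ maps ${\cal L}^q$ into $\varLambda^p$. Its reduction modulo $\pi$ is the tree blow-up $\bar H$ of $\bar A$, evaluated at the same random values. By Theorem~\ref{thm:hirai}~(2) and Lemma~\ref{lem:minimal}~(2), parts (1) and (2) of Theorem~\ref{thm:tree} apply to $\bar A$ and $W_0$. Each conclusion is witnessed by a nonzero minor of order at most $np$, and hence of degree at most $np(h+2)$. By the Schwartz--Zippel lemma, both conclusions survive the substitution with probability at least $7/8$. Assume that they do.

Let $z\ne0$, and let $k$ be the integer with $\pi^kz\in{\cal L}^q\setminus\pi{\cal L}^q$. As $\bar H$ is injective, $\pi^kHz\notin\pi\varLambda^p$. In particular $H$ is injective. If $Hz$ is proper, then $Hz\in\varLambda^p$, which forces $k\le0$ and $z\in{\cal L}^q$. This proves the inclusion $\supseteq$ in (\ref{eqn:formula}).

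For the converse put $q':=q-b^h$. The second conclusion says that
\[
H^{\rm in}{\cal L}^{q'}+\OO^{np}+\pi\varLambda^p=\varLambda^p.
\]
By Nakayama's lemma the term $\pi\varLambda^p$ can be dropped. So for every $u\in{\cal L}^{b^h}$ there is $y$ such that $H^{\rm out}u+H^{\rm in}y\in\OO^{np}$. This proves the inclusion $\subseteq$.
\end{proof}

\subsection{Elimination algorithm}\label{subsec:algo}
We evaluate (\ref{eqn:formula}) without writing down $H$. For each system in the tree, the algorithm keeps only a matrix $R$ over $\KK[\pi]$ acting on the outer unknown. Given such matrices $R_1,\ldots,R_k$ for the constituents of a $(k,d,c)$-join, the {\em stacked matrix} of the join has the block rows
\[
(\varPhi_{j1}R_j\ \ \varPhi_{j2}R_j\ \cdots\ \varPhi_{jd}R_j)\quad(j=1,\ldots,k).
\]
It acts on $(s_1,\ldots,s_d)$. All eliminations and injectivity tests below use Theorem~\ref{thm:poly}~(1).

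\begin{description}
\item[Elimination Algorithm for $\deg\Det$]
\item[Input:] A linear matrix $A$ over $\KK[t]$ of degree at most $\ell$.
\item[Output:] $\deg\Det A$ and, if it is finite, an optimal solution of MVMP.
\item[Step 0:] Let $A_i\leftarrow\pi^\ell A_i$ for all $i$, and $\varDelta:=n\ell$. Draw the values of all indeterminates from $\varSigma$.
\item[Step 1:] For each leaf compute $B=\sum_i\xi_iA_i$, and let $R:=(B\ {-I})$.
\item[Step 2:] For $e=1,\ldots,h$ and each system of level $e$, form the stacked matrix $(G\ G')$, where $G$ acts on the outer unknown. If $G'$ is not injective, output $-\infty$ and stop. Otherwise obtain $R$ by eliminating the unknowns of $G'$.
\item[Step 3:] Form the stacked matrix of the root. If it is not injective, output $-\infty$ and stop. Otherwise obtain $R_V$ from it by eliminating all unknowns except $v^\circ$, and obtain $R_W$ by eliminating all unknowns except $w^\circ$.
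\item[Step 4:] By Theorem~\ref{thm:poly}~(2), compute $n\times n$ basis matrices $Q_V$, $Q_W$, and $P$ of
\[
\{v\mid R_Vv\equiv0\},\quad\{w\mid R_Ww\equiv0\},\quad\{f\mid fQ_W\equiv0\}\pmod{\pi^\varDelta},
\]
respectively, where the last module consists of row vectors. Let $Q:=\pi^{\ell-\varDelta}Q_V$. Output $(P,Q)$ and $-\deg\det P-\deg\det Q$.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Correctness.} Let $H$ be the specialized tree blow-up of the scaled matrix $\pi^\ell A$. The inner unknown of a system occurs in no leaf outside that system. So Lemma~\ref{lem:elim} and induction show the following for each system $G$ and its matrix $R$: the vector $Ru$ is proper (resp.\ zero) if and only if $G(u,y)$ is proper (resp.\ zero) for some $y$. It follows that all tests in Steps 2 and 3 are passed exactly when $H$ is injective. If $A$ is singular, then $H$ is not injective, by Lemma~\ref{lem:singular} and Theorem~\ref{thm:tree}~(3) over the field $\KK(t)$. The output is then $-\infty$.

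Let $A$ be nonsingular, and assume the conclusion of Proposition~\ref{prop:formula} for $\pi^\ell A$. Then
\begin{equation}\label{eqn:R}
M=\{v\mid R_Vv\mbox{ is proper}\},\qquad\varLambda=\{w\mid R_Ww\mbox{ is proper}\}.
\end{equation}
By Theorem~\ref{thm:hirai}~(3), $-\deg\Det(\pi^\ell A)=n\ell-\deg\Det A\le\varDelta$. Hence $\pi^\varDelta M\subseteq\OO^n$ by Lemma~\ref{lem:minimal}~(1), and
\[
\pi^\varDelta M=\{v\in\OO^n\mid R_Vv\equiv0\bmod\pi^\varDelta\}=Q_V\OO^n.
\]
Likewise $\pi^\varDelta\varLambda=Q_W\OO^n$. Since $\varLambda\supseteq\OO^n$, the row vectors $f$ with $f\varLambda\subseteq\OO$ are exactly the proper ones with $fQ_W\equiv0\bmod\pi^\varDelta$. The rows of $P$ form an $\OO$-basis of these vectors, so $\varLambda=P^{-1}\OO^n$. Thus $(P,\pi^{-\varDelta}Q_V)$ is optimal for $\pi^\ell A$, and $(P,Q)$ is optimal for $A$. The output value is correct by Theorem~\ref{thm:hirai}~(1).

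{\em Running time.} Step 1 multiplies a $p\times(m+1)$ matrix by an $(m+1)\times n^2(\ell+1)$ matrix over $\KK$. Cutting both into $n\times n$ blocks, this takes $O(\ell(m+n)pn^{\omega-1})$ operations.

As long as the tests are passed, the matrix $R$ of a system of level $e$ has $nb^e$ rows. Indeed, the stacked matrix of level $e+1$ has $nNb^e$ rows, and its part $G'$ has $n(N-b)b^e$ columns. Its part $G$ has $2nb^{e+1}\le nNb^e$ columns. The stacked matrix of the root has $16\lambda nb^h$ rows and $12\lambda nb^h$ columns. So Theorem~\ref{thm:poly}~(1) always applies with $r\le\nu$.

The matrix of a leaf has weight at most $n\ell$. The weight of a stacked matrix is at most the sum of the weights of the $R_j$, and elimination does not increase the weight. Hence a join with $k$ leaves below it has a stacked matrix of weight at most $kn\ell$. It is formed and processed in $\tO(\nu^{\omega-1}(kn\ell+\nu))=\tO(k\ell\nu^\omega)$ operations. The numbers $k$ add up to $p$ on each of the $h+1$ levels of joins, so Steps 2 and 3 take $\tO(\ell p\nu^\omega)$ operations.

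Step 4 takes $\tO(n\ell\nu^\omega)$ operations, and the two determinant degrees are read from the reduced bases. By (\ref{eqn:size}), the total is $\tO(\ell(m+n)n^{\omega+o(1)})$.

{\em Small fields.} If $|\KK|<16np(h+2)$, take $\varSigma$ in an extension $\KK'$ of degree $O(\log 2n)$. Such an extension is found by random trials, at polylogarithmic cost and with failure probability at most $1/8$; on failure we output $-\infty$. Run Steps 0--3 over $\KK'$, which costs a polylogarithmic factor. The proof of Proposition~\ref{prop:formula} applies unchanged to the scalar extensions of $M$ and $\varLambda$, so (\ref{eqn:R}) still holds for vectors $v,w$ over $\KK(t)$. Expand $R_V$ in a $\KK$-basis of $\KK'$ and stack its components, and do the same for $R_W$. A vector over $\KK'(t)$ is proper exactly when all its components are, so this preserves (\ref{eqn:R}). Step 4 is then carried out over $\KK$.
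\end{proof}

\begin{Rem}
An output $(P,Q)$ can be certified. Feasibility is checked by computing all $PA_iQ$, in $\tO(\ell(m+1)n^{\omega+1})$ operations. For optimality, run the injectivity tests on the tree blow-up of the constant linear matrix $\bar A$. If they are passed, then $(P,Q)$ is optimal by Theorem~\ref{thm:tree}~(3) and Theorem~\ref{thm:hirai}~(2). An optimal pair passes with probability at least $3/4$. For nonsingular $A$ we thus obtain a Las Vegas algorithm with $\tO(\ell(m+1)n^{\omega+1+o(1)})$ expected operations. This is still below the second term of (\ref{eqn:old}) by a factor of about $\ell n$.
\end{Rem}

\subsection{Elimination by pivoting}
When elements of $\KK(t)$ are handled at unit cost, kernel bases can be replaced by pivoting.

\begin{Lem}\label{lem:pivot}
Let $G'$ be an $r\times c$ matrix over $\KK(t)$ with $c\le r$. In $\tO(r^\omega)$ arithmetic operations and comparisons of degrees, one can either detect that $G'$ is not injective, or find $c$ rows that form an $\OO$-basis of the $\OO$-module generated by all its rows.
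\end{Lem}
\begin{proof}
For $c=1$, take a nonzero entry of largest degree. In general, apply the procedure to the left half of the columns. Clear that half in the remaining rows by subtracting proper combinations of the chosen rows. Then apply the procedure to the right half of the remaining rows. The rows chosen in the two calls together generate the row module, and a call fails only if $G'$ is not injective. The cost satisfies $T(c)\le T(\lfloor c/2\rfloor)+T(\lceil c/2\rceil)+O(rc^{\omega-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We may assume $A\ne0$. Divide all $A_i$ by an entry of largest degree, so that they become proper. An optimal solution of the original problem is recovered by dividing $Q$ by the same entry.

Draw the random values and run Steps 1--3, using Lemma~\ref{lem:pivot} for each elimination. If $G'_1$ consists of the chosen rows of $G'$ and $G'_2$ of the others, then $J=(-G'_2G_1'^{-1}\ \ I)$ satisfies the hypothesis of Lemma~\ref{lem:elim}. So the tests behave as before, and (\ref{eqn:R}) holds with the same probability. Small fields are also treated as before. Apply Lemma~\ref{lem:pivot} to $R_V$ and $R_W$, and let $Q^{-1}$ and $P$ be the resulting $n\times n$ submatrices. By (\ref{eqn:R}), $M=Q\OO^n$ and $\varLambda=P^{-1}\OO^n$.

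Step 1 takes $O((m+n)pn^{\omega-1})$ operations in $\KK(t)$. There are $O(p)$ eliminations, each of cost $\tO(\nu^\omega)$. By (\ref{eqn:size}) this proves the first claim.

Over $\QQ$, take $\varSigma=\{1,\ldots,16np(h+2)\}$. The tree blow-up $H$ of $\pi^\ell A$ is then a matrix over $\QQ[\pi]$ of polynomial dimensions, degree, and bit-length. Eliminate the unknowns directly from $H$, one column at a time, always pivoting on an entry of largest degree in the column. Every entry that occurs, also in the final selection of $P$ and $Q^{-1}$, is a quotient of two minors of $H$, as in~\cite{Edmonds}. Hence the whole computation, including the inversion that gives $Q$, has polynomial bit complexity.
\end{proof}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:support}}
All derivatives $\partial_\alpha u$ lie in $X\otimes\KK(\xi)$. They span this space, as one sees by comparing coefficients in $\zeta$ in the identity $u(\zeta)=\sum_\alpha\partial_\alpha u(\xi)(\zeta-\xi)^\alpha$.

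Let $\prec$ be the graded lexicographic order on multi-indices. Call $\alpha$ {\em new} if some $\partial_\alpha u$, $u\in{\cal P}$, lies outside the $\KK(\xi)$-span of $\{\partial_\beta u'\mid\beta\prec\alpha,\ u'\in{\cal P}\}$. There are at most $\dim X$ new indices, and the derivatives with new indices span $X\otimes\KK(\xi)$.

Let $\alpha=\beta+\beta'$, where $\beta$ and $\beta'$ have disjoint supports, and suppose that $\beta$ is not new. For each $u\in{\cal P}$ there is a relation
\[
c\,\partial_\beta u=\sum_kc_k\,\partial_{\beta_k}u_k\qquad(c,c_k\in\KK[\xi],\ c\ne0,\ \beta_k\prec\beta,\ u_k\in{\cal P}).
\]
Apply $\partial_{\beta'}$, using the Leibniz rule and $\partial_\mu\partial_{\mu'}=\binom{\mu+\mu'}{\mu}\partial_{\mu+\mu'}$. Since the supports are disjoint, $\partial_{\beta'}\partial_\beta=\partial_\alpha$ in every characteristic. So one term of the result is $c\,\partial_\alpha u$, and every other term is a multiple of a derivative with index $\prec\alpha$. Hence $\alpha$ is not new.

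Consequently, if $\alpha$ is new and has $s$ nonzero entries, then its $2^s$ restrictions to subsets of its support are all new. This gives $2^s\le\dim X$. \qed

\end{document}
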